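# Random Process Clustering When the Locations of the Missing Entries Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the clustering of noisy length-$M$ observations of stationary Gaussian processes when each sample is lost with probability $\delta$ and the losses are not marked. For power spectral densities (PSDs) of smoothness $\beta>1/2$, we show that the smallest $L^1$-distance at which clustering is possible has exact order $\delta^\beta\log(1/\delta)/(\log M)^{\beta+1}$, provided that $M^{-\kappa}\le\delta\le1/\log M$ with $\kappa<1/(2\beta+1)$. Although the generative models are Gaussian, estimated PSDs do not attain this order in general, and neither do moments of any fixed order. Moments of slowly growing order do. We also determine how well the PSD can be resolved at a single frequency, and find that the answer depends on the continued fraction expansion of that frequency. For fixed $\delta$, every algorithm needs an observation length exponential in a power of the inverse separation.

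## I. Introduction

Suppose that $N$ recordings, each produced by one of $L$ unknown stationary Gaussian processes, are to be grouped by their source, and that the recording device misses each sample independently with probability $\delta$. Tschannen and Bölcskei [1] analyzed two algorithms for this task, nearest neighbor process clustering (NNPC) and a one-step $k$-means algorithm (KM). Both compare estimated PSDs in $L^1$. For smooth PSDs, their guarantees allow the distance between the models to decay polynomially in the observation length $M$.

In [1] a missing sample is replaced by a zero, which reveals its location. A device that drops samples and keeps no time stamps gives less information, because the remaining samples close ranks. We ask how far apart the PSDs must then be, and whether estimated PSDs are still the right features to compare.

*Contributions.* Let the PSDs have smoothness $\beta>1/2$. For $M^{-\kappa}\le\delta\le1/\log M$, we determine the critical $L^1$-separation up to constant factors:
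$$\Delta^\star\asymp\frac{\delta^\beta\,\log(1/\delta)}{(\log M)^{\beta+1}}.$$
The lower bound holds for all algorithms, even without noise. The exponent $\kappa$ is any number below $1/(2\beta+1)$, the value at which $\delta^\beta$ meets the classical estimation rate $M^{-\beta/(2\beta+1)}$.

The original NNPC and KM algorithms work at separation $(\delta/\log M)^\beta$, and moments of bounded order cannot resolve less. The remaining factor $\log(1/\delta)/\log M$ is gained by a dissimilarity measure that has no tuning parameters. The gain has an arithmetic cause: deletions destroy fine spectral detail mainly near rational frequencies of small denominator. We quantify this frequency by frequency.

For fixed $\delta\le1/4$ and $\beta>1$, we place $\Delta^\star$ between $(\log M)^{-2\beta-1}$ and $(\log M)^{-\beta-1}$, up to powers of $\log\log M$. This excludes polynomial rates and shows that second-order methods lose at least a power $1-o(1)$ of $\log M$. We do not determine the exponent for fixed $\delta$.

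*Relation to prior work.* Shapiro and Silverman [2] showed that the covariances of Poisson samples determine the spectrum of a continuous-time process. Masry [3] turned this into consistent estimators, with rates, that do not use the sampling times. These are second-order methods. We are not aware of published lower bounds against all procedures, or of rate improvements from higher moments, in that setting or in ours.

Our sampling mechanism is the deletion channel of trace reconstruction. We use the generating function identity of De, O'Donnell, and Servedio [4] and of Nazarov and Peres [5], in the multivariate form of Chen et al. [6] and Chase [7, Prop. 4.1]. Burudgunte, Valiant, and Wang [8] proved that quasipolynomially many traces determine a binary string. Their argument starts from the first position at which two strings differ, whereas two autocorrelation functions can separate gradually.

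It is also noted in [8] that the even and odd parts of a wide binomial have nearly equal shift-averaged statistics of bounded order. Our hard instances rest on the same parity effect, but we must hide it from the entire law of a Gaussian mixture. The recovery of Fourier phases from high powers is familiar from multi-reference alignment [9].

*Notation.* We write $[n]=\{1,\dots,n\}$, and $\|f\|$ is the distance of the real number $f$ to $\mathbb Z$. The transform of a sequence $a$ is $\hat a(\theta)=\sum_m a[m]e^{-2\pi\mathrm i\theta m}$. For matrices, $\|\cdot\|_{2\to2}$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. Throughout,
$$p=1-\delta,\qquad K=\log M,\qquad\lambda=\log(K/\delta).$$
Positive constants $c,C$ may change from line to line. They depend only on the parameters $\beta,R,\sigma$ introduced below, and on $\kappa$ or $j_0$ where these occur. All statements assume that $M$ exceeds a threshold depending on the same parameters. No constant has been optimized.

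## II. Formal problem statement and algorithms

Fix $\beta>1/2$, $R>0$, and $\sigma\ge0$. Let $\mathcal S$ be the set of even PSDs $s\ge0$ with $\int_0^1s=1$ that lie, for every integer $n\ge1$, within $Rn^{-\beta}$ in supremum norm of a trigonometric polynomial of degree less than $n$. For non-integer $\beta$ this is the usual Hölder condition. A PSD $s\in\mathcal S$ and its autocorrelation function (ACF) $r$ satisfy
$$s\le B:=1+2R,\qquad\|r\|_2^2\le B,\qquad|r[m]|\le\min(1,R|m|^{-\beta}).$$
As in [1], the distance between two models is $d(s_1,s_2)=\frac12\int_0^1|s_1-s_2|$.

Let $\tilde X$ be a centered stationary Gaussian process with PSD $s+\sigma^2$, that is, the generative process plus white noise. Independently of $\tilde X$, let $T_0=0$ and let the gaps $T_k-T_{k-1}$ be i.i.d., equal to $m\ge1$ with probability $p\delta^{m-1}$. We assume $0<\delta\le1/4$. An observation consists of $M$ consecutive values of the stationary process
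$$Y[k]=\tilde X[T_k].$$
The $T_k$ are not observed. The data set has $N$ observations, of which $n_\ell\ge1$ come from the model $s^{(\ell)}\in\mathcal S$, $\ell\in[L]$. In all positive results the observations may be arbitrarily dependent.

Both algorithms of [1] take a dissimilarity measure as input. NNPC joins each observation to its $q$ nearest neighbors and applies spectral clustering. KM picks $L$ centers, each as far as possible from those already picked, and assigns every observation to its nearest center. We change only the dissimilarity measure.

**The moment dissimilarity.**

**Step 1:** Let $\mathcal K$ be the set of integer tuples $\mathbf k=(k_1,\dots,k_j)$ with $j\ge2$, $0=k_1\le\dots\le k_j$, and $\max(j,k_j)^j\le M^{1/40}$.

**Step 2:** For each observation $x$ and each $\mathbf k\in\mathcal K$, estimate $\mu_{\mathbf k}=\mathbb E\prod_iY[k_i]$ by
$$\hat\mu_{\mathbf k}(x)=\frac1{M-k_j}\sum_{t=1}^{M-k_j}\prod_{i=1}^jx[t+k_i].$$

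**Step 3:** Set $d_{\rm mom}(x,y)=\max_{\mathbf k\in\mathcal K}|\hat\mu_{\mathbf k}(x)-\hat\mu_{\mathbf k}(y)|$.

This requires no knowledge of $\delta,\sigma,\beta$, or $R$. Since $|\mathcal K|\le KM^{1/20}$, Step 2 takes $M^{1.05+o(1)}$ operations per observation.

## III. Analytical performance results

**Definition 1.** A dissimilarity measure *separates the data* if each of its values on observations from different models exceeds each of its values on observations from a common model.

In that case every center picked by KM comes from a new model, so KM returns the true partition. Also, the NNPC graph has no edges between different models if $q\le\min_\ell(n_\ell-1)$; see [1, App. A].

**Theorem 1.** *There is a constant $\kappa_0>0$ such that the following holds. Let $M^{-\kappa_0}\le\delta\le1/4$, and assume that $\delta\le1/K$ or $\beta>1$. If*
$$\min_{\ell\ne\ell'}d(s^{(\ell)},s^{(\ell')})\ge C(1+\delta\log K)\Big(\frac\delta K\Big)^\beta\frac\lambda K,$$
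*then $d_{\rm mom}$ separates the data with probability at least $1-N/M^2$.*

Call two PSDs *indistinguishable* if the laws of their length-$M$ observations are within $M^{-2}$ in total variation.

**Theorem 2.** *If $1/M\le\delta\le1/K$, there are indistinguishable $s_1,s_2\in\mathcal S$ with*
$$d(s_1,s_2)\ge c\Big(\frac\delta K\Big)^\beta\frac\lambda K.$$
*If $1/K<\delta\le1/4$, there are indistinguishable $s_1,s_2\in\mathcal S$ with $d(s_1,s_2)\ge cK^{-2\beta-1}\log K$.*

Take $L=2$ and $3\le N\le M$ independent observations. Let $\Delta^\star$ be the infimum of those $\Delta$ for which some algorithm finds the partition with probability at least $0.9$ whenever the two models are at distance at least $\Delta$.

**Corollary 1.** *If $\kappa<1/(2\beta+1)$ and $M^{-\kappa}\le\delta\le1/\log M$, then*
$$\Delta^\star\asymp\frac{\delta^\beta\log(1/\delta)}{(\log M)^{\beta+1}}.$$

*Proof.* In this range $\lambda\asymp\log(1/\delta)$. For an indistinguishable pair, any two labelings give data laws within $N/M^2$ in total variation, so Theorem 2 yields the lower bound. Theorem 1 yields the upper bound for $\delta\ge M^{-\kappa_0}$. For smaller $\delta$ we have $\lambda\asymp K$, and Proposition 1 below applies. ∎

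The factor $\lambda/K$ is the measure of the set of frequencies at which resolution is worst. To describe this set, define for real $J\ge1$
$$\Gamma_J(f)=\min\big\{\vartheta:\ \text{the integers }1\le j\le J\text{ with }\|jf\|\le\vartheta\text{ have greatest common divisor }1\big\}.$$
This quantity is non-increasing in $J$.

**Theorem 3.** *Let $M^{-\kappa_0}\le\delta\le1/K$, and consider frequencies with $\|f\|\ge\lambda/K$.*

*(i) Suppose that for each pair $\ell\ne\ell'$ there is such a frequency with*
$$|s^{(\ell)}(f)-s^{(\ell')}(f)|\ge C\big(\delta\,\Gamma_{cK/\lambda}(f)^2/K\big)^\beta.$$
*Then $d_{\rm mom}$ separates the data with probability at least $1-N/M^2$.*

*(ii) For each such frequency there are indistinguishable $s_1,s_2\in\mathcal S$ with*
$$|s_1(f)-s_2(f)|\ge c\big(\delta\,\Gamma_{CK/\lambda}(f)^2/K\big)^\beta.$$

If $f\notin\mathbb Z$ is rational with denominator $n$, then $\Gamma_J(f)\ge1/n$ for all $J$. If $f$ is badly approximable, such as a quadratic irrational, then $\Gamma_J(f)\asymp1/J$ by Lemma 2, with constants depending on $f$. Thus for $\delta=1/\log M$ the smallest detectable difference between PSD values has order

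- $(\log M)^{-2\beta}$ at $f=1/3$;
- $(\log\log M)^{2\beta}(\log M)^{-4\beta}$ at $f=\sqrt2-1$.

The mechanism is as follows. At lag $W$, deletions blur the time axis by about $\sqrt{\delta W}$ samples. An oscillation of the ACF at that lag remains measurable only if its frequency is within about $\vartheta=\sqrt{K/(\delta W)}$ of an integer. Moments of order $2j$ give access to the $j$-th power of a local Fourier coefficient of the ACF. This power oscillates at frequency $jf$, and so remains measurable if $\|jf\|\le\vartheta$. Powers whose exponents have no common divisor determine the coefficient. Otherwise it is determined only up to a root of unity.

## IV. Comparison with clustering based on estimated PSDs

The dissimilarity measure of [1] is $\frac12\|\hat s_x-\hat s_y\|_1$, where $\hat s_x$ is the Blackman–Tukey estimate. With a Bartlett window it reads
$$\hat s_x(f)=\sum_{|k|<2n}g[k]\,\hat\mu_{(0,|k|)}(x)e^{-2\pi\mathrm ifk},\qquad g[k]=\Big(1-\frac{|k|}{2n}\Big)\Big(1-\frac{|k|}M\Big).$$
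It estimates the PSD of $Y$, which is a distorted version of $s+\sigma^2$. The distortion need not be corrected for clustering.

**Proposition 1.** *Let $\kappa<1/(2\beta+1)$, $M^{-\kappa}\le\delta\le1/4$, and $n=\lceil3K/\delta\rceil$. If all pairs of models are at distance at least $C(\delta/K)^\beta$, then this dissimilarity measure separates the data with probability at least $1-N/M^2$.*

**Proposition 2.** *Fix $j_0\ge2$ and let $0<\delta\le1/4$. There are $s_1,s_2\in\mathcal S$ with $d(s_1,s_2)\ge c(\delta/K)^\beta$ for which all moments of $Y$ of order at most $j_0$, at all lags, agree to within $M^{-10}$.*

Hence a guarantee that rests on estimating moments of bounded order, even to accuracy $M^{-10}$, cannot improve on Proposition 1. Theorem 1 improves on it by an unbounded factor whenever $\delta\le1/K$ and $\delta=M^{-o(1)}$, and also for fixed $\delta$ when $\beta>1$. No such gain is available for separation in $L^\infty$ in the range of Theorem 3, as part (ii) shows at $f=1/2$.

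## Appendix A. Proofs of Theorems 1 and 3(i)

The central element is a stability estimate, proven in Appendix B. Let $i^\star$ be the largest integer with $2^{i^\star}\le(K/\log K)^2$. For $0\le i\le i^\star$ and a small constant $c_1$, set
$$\Lambda=\Big\lfloor\frac K{200\delta}\Big\rfloor,\quad\tau=\frac\Lambda{\log(4K)},\quad\vartheta_i=10^{-4}2^{-i/2},\quad U_i=\min(K,\tau\vartheta_i),\quad J_i=\frac{c_1U_i}\lambda.$$
Call $i$ *good for $f$* if $J_i\ge1$ and $\Gamma_{J_i}(f)\le\vartheta_i$. Let $i(f)$ be the first index below $i^\star$ that is not good for $f$, and let $i(f)=i^\star$ if there is none.

**Theorem 4.** *Let $M^{-\kappa_0}\le\delta\le1/4$. If the moments $\mu_{\mathbf k}$, $\mathbf k\in\mathcal K$, of two models $s_1,s_2\in\mathcal S$ agree to within $M^{-1/4}$, then for every $f$*
$$|s_1(f)-s_2(f)|\le C(\delta/K)^\beta2^{-\beta i(f)}.\tag{1}$$

We combine it with two lemmas.

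**Lemma 1.** *With probability at least $1-M^{-2}$, an observation satisfies*

*(a) $|\hat\mu_{\mathbf k}-\mu_{\mathbf k}|\le M^{-1/3}$ for all $\mathbf k\in\mathcal K$, and*

*(b) $|\hat\mu_{(0,k)}-\mu_{(0,k)}|\le K^2M^{-1/2}$ for all $0\le k\le M/2$.*

*Proof.* Given $T$, the observation is Gaussian with covariance norm at most $B'=B+\sigma^2$. Each partial derivative of $(M-k_j)\hat\mu_{\mathbf k}$ is a sum of at most $j$ monomials of degree $j-1$. The Gaussian Poincaré inequality therefore bounds the conditional variance of $\hat\mu_{\mathbf k}$ by $4j^2(2jB')^j/M$. By hypercontractivity, for $t\ge2$,
$$\big\|\hat\mu_{\mathbf k}-\mathbb E[\hat\mu_{\mathbf k}\mid T]\big\|_{L^t}\le2j(2jtB')^{j/2}M^{-1/2}.$$
In case (a) take $t=40$. Since $j^j\le M^{1/40}$, the bound is at most $M^{-1/2+1/80+o(1)}$. In case (b) take $t=4K$. In both cases Markov's inequality shows that this term exceeds half of the allowed error with probability at most $M^{-4}$.

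If $k_j=0$, then $\mathbb E[\hat\mu_{\mathbf k}\mid T]$ is constant. Otherwise it is an average of terms that each depend on $k_j$ consecutive gaps. The terms are bounded by $b=(jB')^{j/2}$ in case (a) and by $b=Rk^{-\beta}$ in case (b). Split them into $k_j$ subsequences of independent terms. Hoeffding's inequality bounds the deviation from $\mu_{\mathbf k}$ by $Cb\sqrt{k_jK/M}$, except with probability $M^{-4}$. This is less than half of the allowed error; in case (b) we use $\beta>1/2$. A union bound finishes the proof. ∎

**Lemma 2.** *Let $J\ge1$ and $0<\vartheta<1$.*

*(a) $\min(\|f\|,1/(2J))\le\Gamma_J(f)\le\|f\|$.*

*(b) If $f$ is irrational and $\|nf\|>1/J$ for all $1\le n\le1/\vartheta$, then $\Gamma_J(f)\le\vartheta$. Consequently $\{f\in[0,1):\Gamma_J(f)>\vartheta\}$ has measure at most $2/(\vartheta J)$.*

*Proof.* (a) The upper bound follows by taking $j=1$. Suppose that $|jf-a|$ and $|j'f-a'|$ are both below $1/(2J)$, with $j,j'\le J$ and $a,a'\in\mathbb Z$. Then $|aj'-a'j|<1$, so $a/j=a'/j'$. All such $j$ are thus multiples of the reduced denominator of one fraction. That denominator can be $1$ only if $\|f\|<1/(2J)$.

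(b) Take consecutive continued fraction denominators $n\le1/\vartheta<n'$ of $f$. They are coprime, and $\|nf\|,\|n'f\|<1/n'<\vartheta$. Moreover $n'<1/\|nf\|<J$. The measure bound holds because each set $\{\|nf\|\le1/J\}$ has measure at most $2/J$. ∎

*Proof of Theorem 1.* By Lemma 1(a), $d_{\rm mom}$ separates the data with the stated probability if each pair of models differs by more than $M^{-1/4}$ in some moment indexed by $\mathcal K$. Suppose that a pair $s_1,s_2$ does not, so that (1) holds.

By Lemma 2(b), for $i<i^\star$ the set $\{i(f)=i\}$ has measure at most $2/(\vartheta_iJ_i)$. This bound is trivial if $J_i<1$. Integrating (1) gives
$$d(s_1,s_2)\le C\Big(\frac\delta K\Big)^\beta\Big[2^{-\beta i^\star}+\frac\lambda K\sum_{i<i^\star}2^{-\beta i}\big(2^{i/2}+2^i\delta\log K\big)\Big].$$
We have $2^{-\beta i^\star}\le C\lambda/K$. If $\beta>1$, the sum is at most $C(1+\delta\log K)$. If $\delta\le1/K$, then $2^{i/2}\delta\log K\le1$, and the sum is bounded because $\beta>1/2$. This contradicts the assumed separation once its constant is large enough. ∎

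*Proof of Theorem 3(i).* For $\delta\le1/K$ we have $\tau\vartheta_i\ge cK$ for all $i\le i^\star$. Hence $J_i\ge J:=c_2K/\lambda$ for a constant $c_2\le1/2$, and $J\ge1$ if $\kappa_0$ is small.

If $i(f)<i^\star$, then $\vartheta_{i(f)}<\Gamma_J(f)$. If $i(f)=i^\star$, then $2^{-i^\star/2}\le C\lambda/K\le C\Gamma_J(f)$ by Lemma 2(a). In both cases $2^{-i(f)}\le C\Gamma_J(f)^2$. We conclude from (1) and Lemma 1(a) as before. ∎

## Appendix B. Proof of Theorem 4

Let $r_1,r_2$ be the two ACFs, and set
$$D(m_1,\dots,m_j)=\prod_tr_1[m_t]-\prod_tr_2[m_t].$$
We consider orders $1\le j\le K/(400\lambda)$. This range is nonempty if $\kappa_0$ is small.

*Step 1: From moments to generating functions.* Let $v=1+\sigma^2$, and let $\mathrm{He}_j$ be the monic Hermite polynomial for variance $v$. For $k_1,\dots,k_j\ge1$, Gaussian integration by parts conditional on $T$ gives
$$\frac1{j!}\,\mathbb E\Big[\mathrm{He}_j(Y[0])\prod_tY[k_t]\Big]=\mathbb E\prod_tr[T_{k_t}].$$
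The absolute values of the coefficients of $\mathrm{He}_j/j!$ sum to at most $e^{v/2}$. If all $k_t\le e^{5\lambda}$, each moment on the left is, by stationarity, indexed by a member of $\mathcal K$. Therefore
$$|\mathbb E\,D(T_{k_1},\dots,T_{k_j})|\le CM^{-1/4},\qquad1\le k_t\le e^{5\lambda}.\tag{2}$$

For a vector $\mathbf u$ of $j$ integers with minimum $0$, set $a_{\mathbf u}[m]=D(m+u_1,\dots,m+u_j)$ for $m\ge1$, and $a_{\mathbf u}[m]=0$ otherwise. Note that $\|a_{\mathbf u}\|_2\le2\sqrt B$. With $\eta=e^{-3\lambda}$, we claim that
$$\Big|\sum_ma_{\mathbf u}[m]w^{m-1}\Big|\le\exp\big(C\lambda j+6\delta\max_tu_t-K/4\big)\quad\text{if }|w-\delta|\le p(1-\eta).\tag{3}$$

Suppose that $\mathbf u$ takes $n$ distinct values, with multiplicities $e_1,\dots,e_n$ in increasing order of value. For $\mathbf g\in\{1,2,\dots\}^n$, let $D^*(\mathbf g)$ be $D$ evaluated at the partial sums $g_1+\dots+g_t$, the $t$-th sum being repeated $e_t$ times. Put $F(\mathbf w)=\sum_{\mathbf g}D^*(\mathbf g)\prod_tw_t^{g_t-1}$.

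The binomial theorem gives $\sum_{k\ge1}\mathrm P[T_k=g]z^{k-1}=p(\delta+pz)^{g-1}$. With independent copies $T^1,\dots,T^n$ of $T$, we obtain the identity of [4]–[7]:
$$p^nF(\delta+pz_1,\dots,\delta+pz_n)=\sum_{k_1,\dots,k_n\ge1}\mathbb E\,D^*(T^1_{k_1},\dots,T^n_{k_n})\prod_tz_t^{k_t-1}.\tag{4}$$
Let all $|z_t|\le1-\eta$. By (2), the terms with $\sum_tk_t\le e^{5\lambda}$ contribute at most $CM^{-1/4}\eta^{-n}$. The others contribute at most $2(2/\eta)^n\exp(-\eta(e^{5\lambda}-n)/2)$, and $\eta e^{5\lambda}\ge K^2$. Thus $|F|\le e^{C\lambda j-K/4}$ whenever all $|w_t-\delta|\le p(1-\eta)$.

This disc contains the circle $|w|=1-3\delta$, and $1-3\delta\ge e^{-6\delta}$. Cauchy's formula in $w_2,\dots,w_n$ proves (3). Applied to (3) with $j=1$, Cauchy's formula also gives
$$|r_1[m]-r_2[m]|\le e^{C\lambda+6\delta m-K/4},\qquad m\ge1.\tag{5}$$

*Step 2: Low frequencies survive at large lags.* Fix $i\le i^\star$, and write $\vartheta=\vartheta_i$ and $W_i=2^{i+1}\Lambda$. Define the low-pass filter
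$$\chi[m]=e^{-m^2\vartheta^2/(2K)}\int_{-2\vartheta}^{2\vartheta}e^{2\pi\mathrm i\theta m}\,\mathrm d\theta.$$
Then $\hat\chi(\theta)=\mathrm P[\|\theta-\Theta\|\le2\vartheta]$, where $\Theta$ is centered normal with standard deviation $\vartheta/(2\pi\sqrt K)$. So $0\le\hat\chi\le1$, with $\hat\chi\ge1-e^{-K}$ on $\|\theta\|\le3\vartheta/2$ and $\hat\chi\le e^{-K}$ on $\|\theta\|\ge3\vartheta$.

Let $b=1000\delta\vartheta^2$ and $w=e^{-b+2\pi\mathrm i\theta}$ with $|\theta|\le3\vartheta$. From $|w-\delta|^2=(e^{-b}-\delta)^2+4\delta e^{-b}\sin^2(\pi\theta)$ we get
$$|w-\delta|\le e^{-b}-\delta+4\pi^2\delta\theta^2\le p-b/2\le p(1-\eta).$$
If $\max_tu_t\le2\Lambda$, (3) therefore bounds the transform of $a_{\mathbf u}[m]e^{-bm}$ by $e^{C\lambda j-0.19K}$ on $\|\theta\|\le3\vartheta$.

By completing the square and using Poisson summation, the transform of $e^{bm}\chi[m]$ has modulus at most $e^{b^2K/(2\vartheta^2)}\hat\chi\le e^{K/1000}\hat\chi$. Also $5bW_i\le K/1000$. Apply Parseval's identity to
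$$(a_{\mathbf u}*\chi)[y]=e^{by}\sum_m\big(a_{\mathbf u}[m]e^{-bm}\big)\big(e^{b(m-y)}\chi[m-y]\big).$$
On $\|\theta\|\ge3\vartheta$ use $\hat\chi\le e^{-K}$ and $\|a_{\mathbf u}\|_2\le2\sqrt B$. The result is
$$|(a_{\mathbf u}*\chi)[y]|\le e^{C\lambda j-K/6},\qquad y\le5W_i.\tag{6}$$

*Step 3: Powers of local Fourier coefficients.* Let $G(x)=\exp(-\cosh(x/\tau))$ and $G_0[m]=G(m)1_{\{|m|\le\Lambda\}}$. For an integer $y\in[W_i,4W_i]$ and $l\in\{1,2\}$, define
$$V_l(y,f)=\sum_mr_l[m]\,G_0[m-y]\,e^{-2\pi\mathrm ifm}.$$
We claim that
$$\|jf\|\le\vartheta_i\quad\Longrightarrow\quad|V_1(y,f)^j-V_2(y,f)^j|\le e^{C\lambda j-U_i/6}.\tag{7}$$

Expand the powers, and write the $j$ summation indices as their minimum $m$ plus offsets $\mathbf u$. This bounds the difference by $\sum_{\mathbf u}|\sum_ma_{\mathbf u}[m]\varphi_{\mathbf u}[m]|$, where
$$\varphi_{\mathbf u}[m]=e^{-2\pi\mathrm ijfm}\prod_tG_0[m+u_t-y].$$
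There are at most $(2\Lambda+1)^j\le e^{\lambda j}$ offset vectors, and each $\varphi_{\mathbf u}$ is supported in $[y-\Lambda,y+\Lambda]$. Dropping the subscript, we have
$$\Big|\sum a\varphi\Big|\le\Big|\sum(a*\chi)\varphi\Big|+\|a\|_2\sup_\theta|(1-\hat\chi(\theta))\hat\varphi(\theta)|.$$
The first term is controlled by (6). On $\|\theta\|\le3\vartheta/2$, the expression in the supremum is at most $e^{\lambda-K}$. At all other $\theta$ we have $\|\theta+jf\|\ge\vartheta/2$.

In the strip $|\operatorname{Im}x|\le\tau$ we have $|G(x)|\le\exp(-\frac12\cosh(\operatorname{Re}x/\tau))\le1$. Shifting the contour bounds the Fourier integral of $\prod_tG(x+u_t-y)$ at frequency $\xi$ by $C\tau e^{-2\pi\tau|\xi|}$. Replacing $G$ by $G_0$ changes the sampled product by at most $j\sum_{|m|>\Lambda}G(m)\le Cj\tau e^{-K}$ in $\ell^1$. Poisson summation now gives $|\hat\varphi(\theta)|\le Cj\tau(e^{-\pi\tau\vartheta}+e^{-K})$ at these $\theta$. This proves (7).

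*Step 4: Extracting roots.* Let $\nu=e^{-(3\beta+5)\lambda}$. We show that, if $c_1\le1/400$ is small enough and $i$ is good for $f$, then
$$|V_1(y,f)-V_2(y,f)|\le2\nu,\qquad W_i\le y\le4W_i.\tag{8}$$
We may assume $|V_1|\ge\max(|V_2|,\nu)$. Put $\zeta=V_2/V_1$, and let $\mathcal J$ be the set of $1\le j\le J_i$ with $\|jf\|\le\vartheta_i$. By (7),
$$|\zeta^j-1|\le\nu^{-J_i}e^{C\lambda J_i-U_i/6}\le e^{-U_i/12},\qquad j\in\mathcal J.$$

Fix $j'\in\mathcal J$. Since $\gcd\mathcal J=1$, the set $\mathcal J$ generates $\mathbb Z/j'\mathbb Z$. So some sum of at most $j'$ of its elements, with repetitions, equals $1+nj'$ with $0\le n\le J_i$. Hence $\zeta$ is a quotient of two products, each of at most $J_i$ factors within $e^{-U_i/12}$ of $1$.

Now $U_i\ge\lambda/c_1$, while $J_i$ and $|V_1|$ are at most $e^\lambda$. Thus $|V_1-V_2|\le Ce^{2\lambda-\lambda/(12c_1)}\le\nu$ for small $c_1$.

*Step 5: Synthesis.* Let $v_W$ be the trapezoid equal to $1$ on $[-W,W]$ and to $0$ outside $[-2W,2W]$. Its transform is the de la Vallée-Poussin kernel, which has $L^1$-norm at most $3$. Let $\Pi_i$ multiply Fourier coefficients by $v_{W_i}*G_0/\sum G_0$. This operator has norm at most $3$ on $L^\infty$ and preserves polynomials of degree at most $W_i/2$. For $h=s_1-s_2$ it follows that
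$$\|h-\Pi_ih\|_\infty\le CW_i^{-\beta}.\tag{9}$$

Only lags up to $5\Lambda$ enter $\Pi_0h$. So (5) gives $\|\Pi_0h\|_\infty\le e^{C\lambda-K/10}$, which is at most $\nu$ if $\kappa_0$ is small. Furthermore,
$$(\Pi_{i+1}-\Pi_i)h(f)=\frac2{\sum G_0}\operatorname{Re}\sum_{y=W_i}^{4W_i}(v_{2W_i}-v_{W_i})[y]\,\big(V_1(y,f)-V_2(y,f)\big).$$
Sum over $i<i(f)$, and use (8) and $W_i\le e^{3\lambda}$. This gives $|\Pi_{i(f)}h(f)|\le Ce^{3\lambda}\nu\le CW_{i(f)}^{-\beta}$. Together with (9), this is (1). ∎

## Appendix C. Proofs of Theorems 2 and 3(ii) and Proposition 2

The two ACFs we construct consist of one pulse at lag $W$, and differ in the phase of its carrier. The pulse must be smooth, so that products at a common lag do not reveal the phase. It must also be short relative to $W$, so that products along closed cycles of lags do not reveal it.

**Lemma 3.** *Let $1\le J\le Q$ and $n\ge2$ be integers, and let $0<\vartheta\le1/2$. Suppose that $\|jf\|\ge\vartheta$ for every $j\in[J]$ not divisible by $n$. Let $W$ be an integer with*
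$$W\ge C_0Q\vartheta^{-2}(\delta^{-1}+\delta J^2),\qquad R(2W)^{-\beta}\le1,\qquad\cos(4\pi fW)\ge0,$$
*where $C_0$ is a large absolute constant. Then there are $s_1,s_2\in\mathcal S$ of degree less than $2W$ such that*
$$\|s_i-1\|_\infty\le CW^{-\beta},\qquad\|s_i-1\|_2^2\le CW^{-2\beta}/J,\tag{10}$$
$$|s_1(f)-s_2(f)|\ge cW^{-\beta},\qquad d(s_1,s_2)\ge cW^{-\beta}\vartheta/J,\tag{11}$$
*and, for all $j\le J$ and all integers $k_t<l_t$, $t\in[j]$,*
$$\Big|\mathbb E\prod_{t=1}^jr_1[T_{l_t}-T_{k_t}]-\mathbb E\prod_{t=1}^jr_2[T_{l_t}-T_{k_t}]\Big|\le4e^{-Q}.\tag{12}$$

The cosine condition costs at most a factor $3$ in $W$, since one of $\cos x,\cos2x,\cos3x$ is always non-negative.

*Proof.* Let $\xi=\vartheta/(4J)$ and $A=\lceil32JQ/\vartheta^2\rceil$. Note that $W\ge2C_0QJ/\vartheta^2>A$. Let $\Theta=\Theta'+\Theta''$ with independent summands, where $\Theta'$ is uniform on $[-\xi,\xi]$ and $\Theta''$ has density proportional to $\cos^{2A}(\pi\theta)$ on $[-\frac12,\frac12]$.

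The latter density is at most $2\sqrt A\,e^{-\pi^2A\theta^2}$, so $\mathbb Ee^{A(\Theta'')^2}\le e$. For $j\le J$ independent copies, the Cauchy–Schwarz and Markov inequalities give
$$\mathrm P\Big[\sum_t|\Theta_t|>\vartheta/2\Big]\le\mathrm P\Big[\sum_t(\Theta_t'')^2>\frac{\vartheta^2}{16J}\Big]\le e^{J-2Q}\le e^{-Q}.\tag{13}$$

Set
$$\psi[m]=\mathbb Ee^{2\pi\mathrm i\Theta m}=\frac{\sin(2\pi\xi m)}{2\pi\xi m}\binom{2A}{A+m}\Big/\binom{2A}A.$$
Then $\psi[0]=1$, $\psi$ vanishes for $|m|>A$, and $|\psi[m]|\le e^{-m^2/(2A)}$. Its transform is the density of $\Theta$ modulo $1$, so $0\le\hat\psi\le1/(2\xi)$. Since $A\xi^2\ge2$, we also have $\hat\psi(0)\ge\mathrm P[|\Theta''|\le\xi]/(2\xi)\ge1/(4\xi)$.

Let $\omega=\pi\lfloor n/2\rfloor/n$, $\zeta_1=-\mathrm ie^{\mathrm i\omega}$, and $\zeta_2=-\mathrm ie^{-\mathrm i\omega}$. Then $\zeta_1^n=\zeta_2^n$ and $\zeta_1-\zeta_2=2\sin\omega\ge1$. With $a=\xi R(2W)^{-\beta}\le1$, define even sequences by $r_i[0]=1$ and
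$$r_i[m]=a\,\psi[m-W]\operatorname{Re}\big(\zeta_ie^{2\pi\mathrm ifm}\big),\qquad m\ge1.$$
Their transforms $s_i$ have degree less than $2W$ and satisfy $\|s_i-1\|_\infty\le a/\xi=R(2W)^{-\beta}$. Hence $s_i\in\mathcal S$. Since $\|\psi\|_2^2\le1/(2\xi)$, (10) holds. For (11), observe that
$$s_1(f)-s_2(f)=2a\sin\omega\,\big(\hat\psi(0)+\hat\psi(2f)\cos(4\pi fW)\big)\ge\frac a{4\xi}$$
and $2d(s_1,s_2)\ge|r_1[W]-r_2[W]|\ge a|\cos(2\pi fW)|\ge a/\sqrt2$.

To prove (12), write $m_t=T_{l_t}-T_{k_t}$ and expand the real parts:
$$\prod_tr_i[m_t]=(a/2)^j\sum_{\mathbf e\in\{\pm1\}^j}\zeta_i^{\sum_te_t}\prod_t\psi[m_t-W]e^{2\pi\mathrm ie_tfm_t}.$$
Terms with $n\mid\sum_te_t$ do not depend on $i$. It suffices to show that, for each other $\mathbf e$, the last product has expectation at most $2e^{-Q}$ in modulus. Let $W'=\lfloor pW\rfloor$.

*Case 1: $\sum_t|l_t-k_t-W'|>W'/2$.* If some $l_t-k_t\ge2W$, the product vanishes. Otherwise, Bernstein's inequality for geometric variables gives
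$$\mathrm P\big[|m_t-(l_t-k_t)/p|>x\big]\le2\exp\big(-c\min(x^2/(\delta W),x)\big)$$
with an absolute constant $c$. Take $x=W/(8J)$. Except with probability $e^{-Q}$, we then have
$$\sum_t|m_t-W|\ge(W'/2-J)/p-W/8\ge W/4.$$
On this event the product is at most $\exp(-W^2/(32JA))\le e^{-Q}$ in modulus.

*Case 2: $\sum_t|l_t-k_t-W'|\le W'/2$.* For $y\in\mathbb Z$, let $N_y$ be the sum of those $e_t$ for which $y\in(k_t,l_t]$. The interval $(k_t,l_t]$ meets all but $|l_t-k_t-W'|$ of the residue classes modulo $W'$ exactly once. So on at least $W'/2$ classes the $N_y$ sum to $\sum_te_t$. Consequently at least $W'/2$ indices $y$ have $n\nmid N_y$. As $|N_y|\le J$, these indices satisfy $\|N_yf\|\ge\vartheta$.

Substitute $\psi[m_t-W]=\mathbb Ee^{2\pi\mathrm i\Theta_t(m_t-W)}$ and condition on the $\Theta_t$. Up to a unimodular factor, the expectation over $T$ is the product over $y$ of the characteristic function of a gap at
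$$\theta_y=N_yf+\sum_{t:\,y\in(k_t,l_t]}\Theta_t.$$
The $y$-th factor has modulus $p\,(p^2+4\delta\sin^2(\pi\theta_y))^{-1/2}$. Outside the event in (13), at least $W'/2$ indices have $\|\theta_y\|\ge\vartheta/2$, and each of their factors is at most $e^{-\delta\vartheta^2}$. The product is then at most $e^{-\delta\vartheta^2W'/2}\le e^{-Q}$. ∎

*Proof of Proposition 2.* Apply Lemma 3 with $f=\vartheta=1/2$, $n=2$, $J=j_0$, $Q=\lceil11K\rceil$, and $W\asymp K/\delta$. By Isserlis' theorem, a moment of $Y$ of order at most $j_0$ is a sum of at most $j_0!$ terms. Each term is a power of $1+\sigma^2$ times an expectation of the form in (12). ∎

We next pass from (12) to total variation. The observation is much longer than the range $2W$ of the ACF, so we localize the likelihood ratio by a one-dimensional polymer expansion.

**Lemma 4.** *There are constants $C_2,C_3$ such that the following holds. Let $1/M\le\delta\le1/K$, $J=\lceil C_2K/\lambda\rceil$, $Q=\lceil C_3K\rceil$, and $\vartheta\ge K^{-2}$. Take the smallest admissible $W$ in Lemma 3. Then $W\asymp K/(\delta\vartheta^2)$, and $s_1,s_2$ are indistinguishable.*

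*Proof.* Set $\alpha=(2\beta-1)/4$, $C_2=26/\alpha$, and $C_3=8(C_2+2)+13$. We have $K^2\le e^\lambda$, $\delta J\le1$, $\lambda J\le(C_2+2)K$, and $2^J=M^{o(1)}$. The order of $W$ follows, and so does $e^\lambda\le W\le Ce^{3\lambda}$. Adding noise cannot increase total variation, so assume $\sigma=0$. Norms of functions below refer to the standard Gaussian density $\phi$ on $\mathbb R^M$.

*A norm bound.* For a complex symmetric matrix $\mathbf H$ with $\|\mathbf H\|_{2\to2}<1$, let $\mathbf G=\mathbf H(\mathbf I+\mathbf H)^{-1}$ and
$$\mathcal L(\mathbf H)(\mathbf y)=\det(\mathbf I-\mathbf G)^{1/2}\exp(\mathbf y^\top\mathbf G\mathbf y/2).$$
This is holomorphic in $\mathbf H$. For real $\mathbf H$ it is the density of $\mathcal N(0,\mathbf I+\mathbf H)$ divided by $\phi$.

Let $t\ge2$ and $t\|\mathbf H\|_{2\to2}\le1/4$. Then $\|\mathcal L(\mathbf H)\|_{L^t}^t=|\det(\mathbf I-\mathbf G)|^{t/2}\det(\mathbf I-t\operatorname{Re}\mathbf G)^{-1/2}$. Apply to both determinants the bound $|\log\det(\mathbf I-\mathbf E)+\operatorname{tr}\mathbf E|\le\|\mathbf E\|_F^2$, valid for $\|\mathbf E\|_{2\to2}\le1/2$. The traces cancel, leaving
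$$\|\mathcal L(\mathbf H)\|_{L^t}\le\exp(t\|\mathbf H\|_F^2).\tag{14}$$

*Block expansion.* Fix one of the two models. Given $T$, the observation has covariance $\mathbf I+\mathbf H$, where $\mathbf H_{k,l}=r[T_l-T_k]$ for $k\ne l$ and the diagonal is zero. These entries vanish for $|k-l|\ge2W$.

Divide $[M]$ into consecutive blocks of length $2W$, the last possibly shorter. Let $\mathbf H_b$ keep those entries for which $\min(k,l)$ lies in block $b$. It is the restriction of $\mathbf H$ to blocks $b,b+1$ minus its restriction to block $b+1$.

Set $Z=e^{\alpha\lambda}$. From (10), treating even and odd $b$ separately, we get for complex $|z_b|\le Z$
$$\Big\|\sum_bz_b\mathbf H_b\Big\|_{2\to2}\le CZW^{-\beta}=o(1/K),\qquad\|z_b\mathbf H_b\|_F^2\le CZ^2W^{1-2\beta}/J=o(1/K).$$
By (14), for every set $S$ of blocks,
$$\Big\|\mathbb E_T\,\mathcal L\Big(\sum_{b\in S}z_b\mathbf H_b\Big)\Big\|_{L^{10K}}\le2^{|S|}.\tag{15}$$

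Define
$$w_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbb E_T\,\mathcal L\Big(\sum_{b\in S'}\mathbf H_b\Big).$$
The density of the observation is $\phi\sum_Sw_S$. Distinct maximal intervals $I$ of $S$ involve disjoint coordinates and disjoint gaps. Hence $w_S=\prod_Iw_I$.

Apply the formula $g(1)-g(0)=\frac1{2\pi\mathrm i}\oint_{|z|=Z}\frac{g(z)\,\mathrm dz}{z(z-1)}$ in each variable $z_b$. With (15), this yields
$$\|w_I\|_{L^{10K}}\le(\varrho/e)^{|I|},\qquad\varrho:=\frac{2e}{Z-1}.\tag{16}$$
We have $\varrho\le1/20$ and $(2\varrho)^J\le M^{-13}$.

*Comparison on short intervals.* Superscripts now indicate the model. Let $|S'|\le J$ and $\mathbf H'=\sum_{b\in S'}\mathbf H_b$. The coefficient of $z^j$ in $\mathbb E_T\mathcal L(z\mathbf H')$ is
$$\frac1{j!\,\phi}\,\mathbb E_T\Big(\sum_{k<l}\mathbf H'_{k,l}\partial_k\partial_l\Big)^j\phi.$$
By (15) and Cauchy's formula, its $L^2$-norm is at most $2^JZ^{-j}$. We use this for $j>J$, noting that $Z^{-J}\le M^{-26}$.

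For $j\le J$, expand the power. At most $4W^2J$ pairs $(k,l)$ occur. A derivative of $\phi$ of order $2j$, divided by $\phi$, has $L^2$-norm at most $\sqrt{(2j)!}\le(2J)^j$. By (12), the coefficients for the two models differ in $L^2$ by at most
$$4(8W^2J^2)^Je^{-Q}\le4e^{8\lambda J-Q}\le4M^{-13}.$$
Summing over $j$ and over $S'\subseteq I$ gives
$$\|w_I^{(1)}-w_I^{(2)}\|_{L^2}\le M^{-12},\qquad|I|\le J.\tag{17}$$

*A typical event.* The functions $w_I^{(i)}$ depend on at most $|I|+1$ blocks. By (14), the marginal of model 1 on these blocks has likelihood ratio of $L^2$-norm at most $2^{|I|+1}$. Combine this with (16), (17), and the Markov and Cauchy–Schwarz inequalities. There are at most $M^2$ intervals. Under model 1, except with probability $9M^{-3}$, we therefore have
$$|w_I^{(1)}|,|w_I^{(2)}|\le\varrho^{|I|}\ \text{ for all }I,\qquad|w_I^{(1)}-w_I^{(2)}|\le M^{-5}\ \text{ for }|I|\le J.\tag{18}$$

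*Comparison of the densities.* Assume (18). For either model let $\Xi_b=\sum_{S\subseteq[b]}w_S$, with $\Xi_0=\Xi_{-1}=1$, and let $x_b=\Xi_b/\Xi_{b-1}$. Splitting off the maximal interval that ends at $b$ gives
$$x_b=1+\sum_{k=1}^b\frac{w_{[b-k+1,b]}}{x_{b-1}\cdots x_{b-k}}.$$
By induction, the ratios are well defined and $|x_b-1|\le\sum_k(2\varrho)^k\le1/2$. Subtracting the two recursions gives
$$|x_b^{(1)}-x_b^{(2)}|\le2^{J+1}M^{-5}+2\sum_{k>J}(2\varrho)^k+\Big(\sum_{k\ge1}2k(2\varrho)^k\Big)\max_{b'<b}|x_{b'}^{(1)}-x_{b'}^{(2)}|.$$
The first two terms total at most $M^{-4}$, and the last sum is at most $1/2$. Hence $|x_b^{(1)}-x_b^{(2)}|\le2M^{-4}$ for all $b$.

The logarithms of the two densities thus differ by at most $4M^{-3}$ wherever (18) holds. The total variation distance is at most $13M^{-3}\le M^{-2}$. ∎

*Proof of Theorem 2.* For $\delta\le1/K$, use Lemma 4 and (11) with $f=\vartheta=1/2$ and $n=2$.

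For $\delta>1/K$, take the pair constructed for length $2M$ and deletion probability $\delta_0=1/\log(2M)$. Retain each observed sample independently with probability $p/(1-\delta_0)\ge3/4$. This simulates deletion probability $\delta$, and at least $M$ samples remain except with probability $e^{-cM}$. The resulting laws are within $(2M)^{-2}+e^{-cM}\le M^{-2}$. ∎

*Proof of Theorem 3(ii).* Take $J$ as in Lemma 4 and $\vartheta=\Gamma_J(f)$. By Lemma 2(a), $K^{-2}\le\vartheta\le1/2$. By the minimality in the definition of $\Gamma_J$, all $j\in[J]$ with $\|jf\|<\vartheta$ are multiples of some $n\ge2$. Lemma 4 and the first bound in (11) give the claim. ∎

## Appendix D. Proof of Proposition 1

By Lemma 1(b) and Parseval's identity, with probability at least $1-N/M^2$ every PSD estimate is within $\varepsilon=2K^2\sqrt{n/M}$ of its mean in $L^1$. Let $E$ be the difference of the mean estimates of two models $s_1,s_2$. It suffices to show that $\|E\|_1\le4\varepsilon$ implies $d(s_1,s_2)\le C(\delta/K)^\beta$.

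Let $F(w)=\sum_{m\ge1}(r_1[m]-r_2[m])w^{m-1}$. For $|z|\le1-\delta$, the terms $k>n$ in the one-variable case of (4) total $O(1/M)$. Hence
$$pF(\delta+pz)=\int_0^1E(f)\sum_{k=1}^n\frac{e^{2\pi\mathrm ifk}z^{k-1}}{g[k]}\,\mathrm df+O(1/M).$$
On this range $1/g[k]$ is increasing and at most $4$. Summation by parts bounds the inner sum by $C/|z-e^{-2\pi\mathrm if}|$.

Let $\delta+pz$ traverse the circle of radius $\rho=1-3\delta$ about the origin. Then $z$ traverses a circle of radius at least $1/3$ inside $|z|\le1-\delta$. Along it, the average of $1/|z-e^{-2\pi\mathrm if}|$ is at most $C\log(1/\delta)$. Therefore
$$\int_0^1|F(\rho e^{2\pi\mathrm i\theta})|\,\mathrm d\theta\le C\lambda\varepsilon.$$

Let $W=\lceil\gamma K/\delta\rceil$ for a small constant $\gamma>0$, and put $b[m]=v_W[m]\rho^{1-m}$. The Carlson–Beurling inequality gives
$$\|\hat b\|_1\le C\big(\|b\|_2\,\|b[\cdot+1]-b\|_2\big)^{1/2}\le C(1+\delta W)^{1/2}e^{12\delta W}.$$
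Multiplication by $b$ turns the coefficients $(r_1[m]-r_2[m])\rho^{m-1}$ into those of the de la Vallée-Poussin mean of $s_1-s_2$ at positive lags. The ACFs are even and agree at lag $0$, so
$$d(s_1,s_2)\le M^{12\gamma+o(1)}(\delta M)^{-1/2}+CW^{-\beta}.$$
Finally, $\delta^\beta(\delta M)^{1/2}\ge M^{(1-\kappa(2\beta+1))/2}$. For $\gamma<(1-\kappa(2\beta+1))/24$, the first term is therefore at most $(\delta/K)^\beta$. ∎
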